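\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{{\cal B}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cV}{{\cal V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A clipped primal-dual method with optimal dimension-free\\ complexity for large-scale linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.}
We study methods for linear programs that factorize $AA^T$ once and then use only back-solves and vector operations. Under the nondegeneracy assumption of Liu, Dai and Huang, we show that a Douglas--Rachford iteration with clipped iterates reaches relative error $\eps$ from the origin in $O(\kappa\theta\ln(1/\eps))$ back-solves. Here $\kappa$ is the squared norm of the optimal tableau, and $\theta$ is the ratio of the largest to the smallest nonzero component of the primal-dual solution. The bound does not depend on the number $n$ of variables, whereas the best explicit bound we know under this assumption is at least of order $n\ln n$. If the clipping level has to be searched for, the extra cost is $O(\kappa\theta\ln^2(n\kappa\theta))$. We prove a lower bound that matches in $\kappa$, $\theta$ and $\eps$ simultaneously, for all methods built from back-solves and componentwise operations. A variant with subspace corrections needs no nondegeneracy, and its complexity disregards the $k$ smallest solution components and the $k$ largest singular values of the tableau.}

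\section{Introduction}

Let $A\in\R^{m\times n}$ have rank $m<n$, and let $b\in\R^m$ and $c\in\R^n$. This paper concerns the linear program
\begin{equation}\label{dual}
\min_y\ -b^Ty\quad\text{s.t.}\quad A^Ty\le c,
\end{equation}
with slack vector $s=c-A^Ty$, and its partner in standard form,
\begin{equation}\label{primal}
\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 .
\end{equation}
Both are assumed feasible. We fix a primal and dual feasible basis $\cB$, its complement $\cN$, and the associated optimal solution $(x^*,y^*,s^*)$, and we put $v^*=x^*-s^*$.

Simplex and interior-point methods work with a matrix that changes at every iteration. For very large problems it is attractive to factorize a single matrix in advance, as in \cite{LMYZ,LDH}. The cost is then measured in \emph{back-solves}, that is, solutions of a system with the matrix $AA^T$, each accompanied by one product with $A$ and one with $A^T$. Liu, Dai and Huang \cite{LDH} proposed a primal-dual majorization-minimization method of this type, and analyzed its complexity under the following condition \cite[Assumption 5.3]{LDH}.

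\begin{ass}\label{ass}
The optimal basis is nondegenerate: $x^*_\cB>0$ and $s^*_\cN>0$.
\end{ass}

Their Theorem 5.6 states a bound of $O(\kappa_A\ln^2(1/\eps))$ back-solves, where $\kappa_A$ is the condition number of $AA^T$. The natural parameters of the problem turn out to be
\begin{equation}\label{kt}
\kappa=\|A_\cB^{-1}A\|^2,\qquad \theta=\frac{\max_i(x_i^*+s_i^*)}{\min_i(x_i^*+s_i^*)} .
\end{equation}
The contraction factor in \cite{LDH} comes from an inequality $\delta A_\cB A_\cB^T\succeq\delta''AA^T$ with an unquantified $\delta<1$, so that $\delta''<1/\kappa$. In the last step $\delta''$ is replaced by $1/\kappa_A$. That replacement cannot hold uniformly, since the update formulas are invariant under row operations on $(A,b)$, and row operations can make $\kappa_A=1$. The theorem therefore leaves a basic question open. Does Assumption \ref{ass} allow a global bound that is independent of the dimension, and if so, what is the best one?

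\subsection{Our contributions.}
We answer this question up to an absolute constant. Call $v\in\R^n$ an \emph{$\eps$-solution} if $\|v-v^*\|\le\eps\|v^*\|$. Its positive and negative parts then approximate $(x^*,s^*)$ with relative error at most $\eps$.

Our method clips the components of the iterate after each step, at a level $U$ comparable to $\|v^*\|_\infty$. It finds an $\eps$-solution in $\lceil6\kappa\theta\ln(1/\eps)\rceil$ back-solves (Theorem \ref{global}). Without clipping, the same iteration can need order $\sqrt n$ steps when $\kappa=2$ and $\theta=1$. The level $U$ need not be known (Corollary \ref{free}). With restarts, the coefficient of $\ln(1/\eps)$ eventually falls to $\sqrt\kappa$ (Theorem \ref{upper}).

We then show that $\Omega(\kappa\theta\ln(1/\eps))$ back-solves are necessary for every method composed of back-solves and componentwise operations (Theorem \ref{lower}). This holds for all rules for choosing step sizes, penalty parameters and barrier parameters, and the hard instances have $AA^T=I$. Table \ref{tab} compares these results with the earlier ones.

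Finally, we drop Assumption \ref{ass}. A randomized variant reduces the relative KKT residual to $\eps$ in an expected number of $O((k+1)\kappa_k\theta_k\ln^2(1/\eps))$ back-solves (Theorem \ref{degenerate}). Here $\kappa_k$ and $\theta_k$ are the quantities \eqref{kt} with $k$ outliers removed.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.35}
\caption{Numbers of back-solves under Assumption \ref{ass}. The quantity $\Phi\ge n$ is defined in \eqref{Phi}.}\label{tab}
\begin{tabular}{|l|l|}\hline
Liu, Dai and Huang \cite{LDH} & $O(\ln^2(1/\eps)/\delta'')$, with $\delta''<1/\kappa$ unquantified\\\hline
Xiong \cite{Xiong}, with orthonormalized rows & $O(\Phi\ln\Phi+\sqrt\kappa\ln(1/\eps))$\\\hline
Theorem \ref{global} & $O(\kappa\theta\ln(1/\eps))$\\\hline
Theorem \ref{upper} & $O(\min\{\Phi,\ \kappa\theta\ln n\}+\sqrt\kappa\ln(1/\eps))$\\\hline
Theorem \ref{lower}, worst case over all $n$ & $\Omega(\kappa\theta\ln(1/\eps))$\\\hline
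\end{tabular}
\end{table}

\subsection{Some related works.}
Applegate et al.\ \cite{AHLL} proved linear convergence of restarted primal-dual methods in terms of a Hoffman constant of the KKT system, and gave a lower bound in terms of sharpness. Lu and Yang \cite{LY} related the slow initial phase of the primal-dual hybrid gradient method (PDHG) to near-degeneracy. The closest result to ours is the closed-form bound of Xiong \cite{Xiong} for restarted PDHG, which uses exactly Assumption \ref{ass}. Theorem \ref{upper} is never worse than that bound. When $\kappa$ and $\theta$ are bounded, Theorem \ref{global} improves it from $n\ln n+\ln(1/\eps)$ to $\ln(1/\eps)$. The bound of Cole et al.\ \cite{CHTV} is not comparable with ours. It is logarithmic in $b$ and $c$, but polynomial in $n$ and in an imbalance measure taken over all circuits of $A$.

Our basic step is the Douglas--Rachford step \cite{LM}, and our restart scheme follows \cite{AHLL,LYH}. Error bounds that separate infeasibility from violation of complementarity appear in \cite{DU}. Jiang, Kyng and Z\"ocklein \cite{JKZ} observe, for a smoothed equation of the same form, that large components are what destroys strong monotonicity. Their algorithm computes $O(\ln(n/\eps))$ matrix inverses.

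The lower bound uses slow propagation along a chain, as in classical constructions \cite{Nest}, and pairs of indistinguishable variables, in the spirit of \cite{CFI}. The class of methods resembles that of \cite{CMW}. The treatment of outliers is motivated by the theory of conjugate gradients \cite{AL} and by the recursive projection method \cite{SK}. The way it finds new directions is related to the perceptron improvement phase of \cite{DV}.

\subsection{Organization and notations.}
Section 2 derives an error bound, and section 3 states the method. Section 4 proves global linear convergence. Section 5 contains the refined upper bound and the lower bound. Section 6 treats degenerate programs, and section 7 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the all-one vector, and $J_i$ for the $i$th column of a matrix $J$. The vectors $v_+=\max\{v,0\}$, $v_-=\max\{-v,0\}$ and $|v|$ are formed componentwise. We put $\Pi=A^T(AA^T)^{-1}A$ and $d=A^T(AA^T)^{-1}b$. Throughout, $0<\eps\le1/2$, arithmetic is exact, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

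\section{The residual map and some preliminary results}

The method of \cite{LDH} depends on $(y,x)$ through $v=\rho x-c+A^Ty$. We take $\rho=1$, since another fixed penalty parameter amounts to replacing $b$ by $\rho b$. As the barrier parameter tends to zero, the auxiliary vectors $z$ and $s$ of \cite{LDH} tend to $v_+$ and $v_-$. The majorization step then adds $d-\Pi v_+$ to $v$, and the null-space part of the multiplier step adds $(I-\Pi)(v_--c)$. Taking both at once gives the Douglas--Rachford map
\begin{equation}\label{F}
T(v)=v-F(v),\qquad F(v)=\Pi v_+-d-(I-\Pi)(v_--c).
\end{equation}
One back-solve evaluates $F(v)=c-v_-+A^T(AA^T)^{-1}(A(|v|-c)-b)$. The vectors $x=v_+$ and $s=v_-$ are nonnegative and complementary. With $y=(AA^T)^{-1}A(c-s)$ we have
\[
\|F(v)\|^2=(Ax-b)^T(AA^T)^{-1}(Ax-b)+\|A^Ty+s-c\|^2 .
\]
Thus $\|F(v)\|$ is a computable KKT residual, and $F(v^*)=0$. The first lemma is standard.

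\begin{lem}\label{firm}
The maps $F$ and $T$ are nonexpansive. With $\omega(v)=v_+^Ts^*+v_-^Tx^*\ge0$ and $D(v)=\|F(v)\|^2+2\omega(v)$,
\begin{equation}\label{fejer}
\|T(v)-v^*\|^2=\|v-v^*\|^2-D(v).
\end{equation}
\end{lem}
\begin{proof}
Let $p=v_+-u_+$ and $q=v_--u_-$. Then $F(v)-F(u)=\Pi p-(I-\Pi)q$ and $T(v)-T(u)=(I-\Pi)p-\Pi q$. These two vectors sum to $v-u$, and their inner product is $-p^Tq=v_+^Tu_-+v_-^Tu_+\ge0$. Hence
\[
\|v-u\|^2=\|F(v)-F(u)\|^2+\|T(v)-T(u)\|^2+2(v_+^Tu_-+v_-^Tu_+).
\]
Both claims follow, the second with $u=v^*$.
\end{proof}

Order the variables as $(\cB,\cN)$, and define
\[
H=A_\cB^{-1}A_\cN,\qquad J=\begin{pmatrix}I&H\\-H^T&I\end{pmatrix},\qquad w(v)=\begin{pmatrix}-(v_-)_\cB\\ (v_+)_\cN\end{pmatrix}.
\]
The vector $w(v)$ keeps the components of $v$ that have the wrong sign, and $\omega(v)=\sum_i|v_i^*|\,|w_i(v)|$. Since $J^TJ=JJ^T=\operatorname{diag}(I+HH^T,I+H^TH)$, we have $\|J\|^2=1+\|H\|^2=\kappa$. The first $m$ rows of $J$ span the range of $\Pi$, and the other rows span its null space. Therefore, for all $p,q\in\R^n$,
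\begin{equation}\label{Jpq}
J\big(\Pi p-(I-\Pi)q\big)=\begin{pmatrix}p_\cB+Hp_\cN\\ H^Tq_\cB-q_\cN\end{pmatrix}.
\end{equation}

\begin{lem}\label{identity}
For every $v\in\R^n$, $\ v-v^*=JF(v)+J^Tw(v)$.
\end{lem}
\begin{proof}
Let $p=v_+-x^*$ and $q=v_--s^*$, so that \eqref{Jpq} equals $JF(v)$. As $x^*_\cN=0$ and $s^*_\cB=0$, we have $w(v)=(-q_\cB;\,p_\cN)$ and $J^Tw(v)=(-q_\cB-Hp_\cN;\ p_\cN-H^Tq_\cB)$. The sum is $p-q=v-v^*$.
\end{proof}

By \eqref{fejer}, a step gains a weighted $\ell_1$-norm of $w(v)$. By Lemma \ref{identity}, the squared error involves $\|w(v)\|^2$. Inside a box the first quantity dominates the second, with no factor depending on $n$. We state this in a form that allows outliers. For $0\le k<n$, let $\xi_k$ be the $(k+1)$th smallest of the numbers $|v_i^*|$. Let $\sigma_{k+1}$ be the $(k+1)$th largest singular value of $H$, taken as zero if there is none. When $\xi_k>0$, put
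\[
\kappa_k=1+\sigma_{k+1}^2,\qquad\theta_k=\|v^*\|_\infty/\xi_k .
\]
Under Assumption \ref{ass}, $\kappa_0=\kappa$ and $\theta_0=\theta$.

\begin{lem}\label{growth}
If $\xi_k>0$, there is a subspace $\cE$ of dimension at most $3k$ such that
\[
\dist(v-v^*,\cE)^2\le3\kappa_k\theta_kD(v)\qquad\text{whenever }\|v\|_\infty\le4\|v^*\|_\infty .
\]
\end{lem}
\begin{proof}
Form $\bar J$ from $J$ by setting the $k$ largest singular values of $H$ to zero. Then $\|\bar J\|^2=\kappa_k$, and $J-\bar J$ is skew-symmetric of rank at most $2k$. Let ${\cal I}$ index the $k$ smallest $|v_i^*|$. Let $\cE$ be spanned by the range of $J-\bar J$ and the columns of $\bar J^T$ indexed by ${\cal I}$. Obtain $\bar w$ from $w=w(v)$ by zeroing the components in ${\cal I}$. Lemma \ref{identity} gives
\[
v-v^*=\bar JF(v)+\bar J^T\bar w+\big[(J-\bar J)(F(v)-w)+\bar J^T(w-\bar w)\big],
\]
and the bracket lies in $\cE$. Also $\|\bar w\|^2\le\|v\|_\infty\|\bar w\|_1\le4\theta_k\omega(v)$. By the Cauchy--Schwarz inequality,
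\[
\dist(v-v^*,\cE)^2\le\kappa_k\Big(\|F(v)\|+\sqrt{2\theta_k}\sqrt{2\omega(v)}\Big)^2\le\kappa_k(1+2\theta_k)D(v).
\]
The claim follows since $\theta_k\ge1$.
\end{proof}

\section{Our clipped primal-dual method}

The iterates of $T$ can leave the box of Lemma \ref{growth}, and this does slow them down.

\begin{example}
Take $A=(e/\sqrt m,\ I)$, $b=e$ and $c=(1;0)$. Then $x^*=(0;e)$, $s^*=c$, $\kappa=2$ and $\theta=1$. The null space of $A$ is spanned by $g=(1;-e/\sqrt m)$, and $T(v)=(I-\Pi)v+x^*+\frac12(\sqrt m-1)g$ for $v\ge0$. By induction, $T^t(0)=x^*+\frac12(\sqrt m-t)g\ge0$ for $1\le t\le\sqrt m$. The relative error thus exceeds $1/6$ for all $t\le\sqrt m/2$.
\end{example}

We therefore project onto a box after each step. For $U>0$ define
\[
C(v)_i=\max\{-U,\min\{v_i,U\}\},\qquad S(v)=C(T(v)).
\]
We call $U$ \emph{admissible} if $2\|v^*\|_\infty\le U\le4\|v^*\|_\infty$. In that case $S$ is nonexpansive and fixes $v^*$. Our basic method is the iteration $v\leftarrow S(v)$ started at the origin. Its restarted form is as follows.

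\begin{alg}\label{alg1}(A clipped primal-dual method with restarts)
\begin{description}
\item[Step 0.] Choose $U>0$. Set $v^0=0$ and $j:=0$.
\item[Step 1.] Let $r_j=\|v^j-S(v^j)\|$, and stop if $r_j=0$. Set $u_0=v^j$ and $t:=0$.
\item[Step 2.] Compute $u_{t+1}=\frac1{t+2}u_0+\frac{t+1}{t+2}S(u_t)$ and set $t:=t+1$. If $\|u_t-S(u_t)\|>r_j/2$, repeat Step 2.
\item[Step 3.] Set $v^{j+1}=u_t$ and $j:=j+1$, and go to Step 1.
\end{description}
\end{alg}

In either form, an iteration costs one back-solve and $O(n)$ further operations, and it provides the residual $\|F\|$ for a stopping test. Step 2 is the Halpern iteration. For a nonexpansive map $S$ with fixed point $v^*$, Lieder \cite{Lieder} proved that
\begin{equation}\label{lieder}
\|u_t-S(u_t)\|\le\frac{2\|u_0-v^*\|}{t+1}.
\end{equation}

\section{Global convergence}

We first show that the basic method contracts the error from its first step. We then remove the need to know $U$.

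\begin{thm}\label{global}
Let Assumption \ref{ass} hold and let $U$ be admissible. If $\|v\|_\infty\le U$, then
\begin{equation}\label{contract}
\|S(v)-v^*\|\le\Big(1-\frac1{6\kappa\theta}\Big)\|v-v^*\|
\end{equation}
and
\begin{equation}\label{eb}
\|v-v^*\|\le6\kappa\theta\|v-S(v)\|\le6\kappa\theta\|F(v)\|.
\end{equation}
In particular, $S^t(0)$ is an $\eps$-solution for every $t\ge6\kappa\theta\ln(1/\eps)$.
\end{thm}
\begin{proof}
The map $C$ is nonexpansive and fixes $v^*$. By \eqref{fejer} and Lemma \ref{growth} with $k=0$,
\[
\|S(v)-v^*\|^2\le\|v-v^*\|^2-D(v)\le\Big(1-\frac1{3\kappa\theta}\Big)\|v-v^*\|^2 .
\]
This gives \eqref{contract}, which can be iterated because $S$ maps into the box. The triangle inequality gives the first part of \eqref{eb}. The second part holds because $v-S(v)=C(v)-C(T(v))$.
\end{proof}

\begin{cor}\label{free}
Under Assumption \ref{ass}, a point with $\|F(v)\|\le\eps\|F(0)\|$ can be computed from $A,b,c,\eps$ alone in $O\big(\kappa\theta\ln(1/\eps)+\kappa\theta\ln^2(n\kappa\theta)\big)$ back-solves.
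\end{cor}
\begin{proof}
Let $r=\|F(0)\|$. Lemmas \ref{firm} and \ref{identity} give $r\le\|v^*\|\le\sqrt\kappa\,r$. Run the following trial for $g=2,4,8,\dots$, and stop as soon as $\|F(v)\|\le\eps r$.

Start with $v=0$ and $U=2r/\sqrt n$. While $U\le4\sqrt g\,r$, apply $S$ to $v$ exactly $\lceil2g\ln g\rceil$ times to obtain $v'$. If $\|F(v')\|\le\|F(v)\|/g$, replace $v$ by $v'$. Otherwise double $U$.

A trial has at most $1+\ln(1/\eps)/\ln g$ replacements and $O(\ln(ng))$ doublings. It therefore costs $O(g\ln(1/\eps)+g\ln^2(ng))$ back-solves. The inequality $\|v\|_\infty\le U$ holds throughout.

Now let $g\ge6\kappa\theta$. The initial $U$ is at most $2\|v^*\|_\infty$, and admissible values are at most $4\sqrt g\,r$. So the trial reaches an admissible $U$ unless it stops earlier. From then on, \eqref{contract} and \eqref{eb} give
\[
\|F(v')\|\le\|v'-v^*\|\le g^{-2}\|v-v^*\|\le\|F(v)\|/g .
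\]
Thus $U$ is never doubled again, and the trial succeeds. Summing the costs over $g\le12\kappa\theta$ completes the proof.
\end{proof}

\section{Convergence rates and the complexity}

\subsection{The upper bound with restarts.}
Under Assumption \ref{ass}, define
\begin{equation}\label{Phi}
\zeta=\max_i\frac{\|J_i\|}{|v_i^*|},\qquad\Psi=\zeta\|v^*\|,\qquad\Phi=\zeta\|v^*\|_1 .
\end{equation}
The last quantity is the condition number in \cite[(3.1)]{Xiong}. From $1\le\|J_i\|\le\sqrt\kappa$ and $\kappa\le\sum_i\|J_i\|^2$ we get
\begin{equation}\label{psi}
\sqrt\kappa\le\Psi\le\sqrt{n\kappa}\,\theta,\qquad\Phi\ge\max\{\Psi,n\}.
\end{equation}

\begin{lem}\label{local}
Let Assumption \ref{ass} hold and let $U\ge2\|v^*\|_\infty$. If $r=\|v-S(v)\|\le1/(2\zeta)$, then $\|v-v^*\|\le2\sqrt\kappa\,r$.
\end{lem}
\begin{proof}
Put $\Delta=\|v-v^*\|$, $h=T(v)-S(v)$ and $\omega'=\sum_i|v_i^*||h_i|$. If $h_i\ne0$, then $S(v)_i=U\operatorname{sign}(h_i)$. Hence $h^T(S(v)-v^*)\ge\omega'$, and \eqref{fejer} yields
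\[
\Delta^2-2r\Delta\le\|S(v)-v^*\|^2\le\|T(v)-v^*\|^2-2\omega'\le\Delta^2-2\omega(v)-2\omega' .
\]
So $\omega(v)+\omega'\le r\Delta$. By Lemma \ref{identity}, $v-v^*=J(v-S(v))-Jh+J^Tw(v)$. The $i$th columns of $J$ and $J^T$ have the same norm, which is at most $\zeta|v_i^*|$. Therefore $\Delta\le\sqrt\kappa\,r+\zeta(\omega'+\omega(v))\le\sqrt\kappa\,r+\Delta/2$.
\end{proof}

\begin{thm}\label{upper}
Let Assumption \ref{ass} hold and let $U$ be admissible. Algorithm \ref{alg1} produces an $\eps$-solution within
\[
O\big(\min\{\Psi,\ \kappa\theta\ln n\}+\sqrt\kappa\ln(1/\eps)\big)
\]
back-solves. The bound $O(\Psi+\sqrt\kappa\ln(1/\eps))$ holds for every $U\in[2\|v^*\|_\infty,\infty]$.
\end{thm}
\begin{proof}
Let $\Delta_j=\|v^j-v^*\|$. All iterates lie in the box, and $\|u_t-v^*\|\le\|u_0-v^*\|$ by induction on $t$. Hence $\Delta_j\le\|v^*\|$. By \eqref{lieder}, the $j$th outer iteration takes at most $4\Delta_j/r_j$ steps. Also $r_{j+1}\le r_j/2$.

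Number the outer iterations with $r_j>1/(2\zeta)$ backwards, by $i=0,1,\dots$. The one numbered $i$ has $r_j>2^i/(2\zeta)$, so it takes at most $8\Psi2^{-i}$ steps. These counts sum to at most $16\Psi$. For admissible $U$, each count is also at most $24\kappa\theta$ by \eqref{eb}. Since $\Psi\le\sqrt n\,\kappa\theta$, the sum is then $O(\kappa\theta\ln n)$.

By Lemma \ref{local}, each later outer iteration takes at most $8\sqrt\kappa$ steps. After $i$ of them the error is at most $2^{-i}\sqrt\kappa/\zeta$, which is at most $2^{-i}\|v^*\|$ by \eqref{psi}.
\end{proof}

\subsection{A matching lower bound.}

\begin{defi}\label{class}
A \emph{componentwise method with $t$ back-solves} sets $u_{-1}=d$ and $u_0=c$, computes
\[
u_i=\Pi\,\phi_i(u_{-1},\dots,u_{i-1}),\qquad i=1,\dots,t,
\]
and returns $v=\phi_{t+1}(u_{-1},\dots,u_t)$. Each $\phi_i:\R^{i+1}\to\R$ is an arbitrary function, applied in the same way to every component. The functions may depend on the whole instance, including its solution.
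\end{defi}

All scalars, such as inner products and adaptive parameters, are free in this model. The class contains our methods and ADMM. It contains the method of \cite{LDH} started from $y=0$ and a multiple of $e$, with $y$ represented by $A^Ty$. When $AA^T=I$, it also contains restarted PDHG and interior-point methods with conjugate gradient inner iterations, from such starting points. It excludes methods that inspect individual columns of $A$ or draw separate random numbers for separate components.

We need a convenient way to compute $\kappa$.

\begin{lem}\label{crit}
Let $M=2\Pi-I$. For any index set $\cB$, let $\Sigma$ be diagonal with entries $1$ on $\cB$ and $-1$ elsewhere. Then $\Sigma+M$ is nonsingular if and only if $\cB$ is a basis of $A$. In that case $\|A_\cB^{-1}A\|=2\|(\Sigma+M)^{-1}\|$.
\end{lem}
\begin{proof}
Write $u=p+q$, with $p$ supported on $\cB$ and $q$ on its complement. Then $\frac12(\Sigma+M)u=\Pi p-(I-\Pi)q$. This vanishes exactly when $Ap=0$ and $q$ lies in the range of $A^T$. So $\Sigma+M$ is nonsingular exactly when $A_\cB$ and $A_\cB^T$ are both injective. In that case \eqref{Jpq} gives $J(\Sigma+M)=2\Sigma$, and $\|J\|=\|A_\cB^{-1}A\|$.
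\end{proof}

The construction has two stages. The first builds a banded matrix with a well-conditioned basis, and a primal and a dual signal that decay very slowly along it. The second replaces each coordinate by pairs of variables. The two members of a pair differ in the solution, but a method cannot tell them apart before the signals arrive.

Fix integers $\ell,\vartheta,Q\ge2$, and put $N=Q\ell$, $\gamma=\sqrt{1-1/\ell}$ and $\lambda=1-2/(\ell\vartheta)\in[\frac12,1)$. Arrange \emph{sites} $j=0,\dots,N-1$ on a cycle. The sites $i\ell,\dots,i\ell+\ell-1$ form \emph{block} $i$. Congruences below are modulo $\ell$. Each site has two coordinates, with unit vectors $e_j^1$ and $e_j^2$. The sites with $j\equiv0$ or $j\equiv1$ have a third, $e_j^3$. We call the superscript the \emph{kind} of the coordinate. Set
\[
\alpha_j=\begin{cases}\gamma e_j^1+e_j^3/\sqrt\ell,&j\equiv0,\\e_j^1,&\text{otherwise,}\end{cases}\qquad
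\beta_j=\begin{cases}\gamma e_j^2+e_j^3/\sqrt\ell,&j\equiv1,\\e_j^2,&\text{otherwise.}\end{cases}
\]
With $j+1$ taken modulo $N$, the following two families together form an orthonormal basis:
\begin{align}
h_j&=\tfrac12(\beta_j-\alpha_j+\alpha_{j+1}+\beta_{j+1})\quad(\text{all }j),&&\gamma e_j^3-e_j^1/\sqrt\ell\quad(j\equiv0);\label{rows}\\
\bar h_j&=\tfrac12(\alpha_j-\beta_j+\alpha_{j+1}+\beta_{j+1})\quad(\text{all }j),&&\gamma e_j^3-e_j^2/\sqrt\ell\quad(j\equiv1).\label{kernel}
\end{align}
Let $A_0$ have the vectors \eqref{rows} as its rows, and put $\Pi_0=A_0^TA_0$ and $M_0=2\Pi_0-I$. These last two matrices couple only equal or neighbouring sites. Let $\cB_0$ consist of all coordinates of kind 1, and those of kind 3 at the sites $j\equiv1$. Let $\Sigma_0$ be its sign matrix, as in Lemma \ref{crit}.

\begin{lem}\label{base}
(1) $\|(\Sigma_0+M_0)^{-1}\|\le5\ell/2$.

(2) There are vectors $p,q\ge0$ such that $\Pi_0p$ and $(I-\Pi_0)q$ vanish outside the sites $N-1$ and $0$. Their restrictions to block $i$ are $\lambda^i$ times their restrictions to block $0$. On coordinates of kind 1, $p>0=q$. On kind 2, $q>0=p$. On kind 3, both are positive and their ratio lies in $[1/\vartheta,\vartheta]$.
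\end{lem}
\begin{proof}
(1) Let $u$ lie in the span of \eqref{rows}, with components $u_j^1,u_j^2,u_j^3$, and put $g_j=h_j^Tu/2$. Then
\[
\alpha_j^Tu=g_{j-1}-g_j,\qquad\beta_j^Tu=g_{j-1}+g_j,
\]
and $(u_j^2,u_j^3)=(\gamma,1/\sqrt\ell)\,\beta_j^Tu$ for $j\equiv1$. Let $\nu=\|u_{\cB_0}\|$, and let $\nu_i$ be the norm of the part of $u_{\cB_0}$ in block $i$.

In block $0$ we have $g_0+g_1=\sqrt\ell\,u_1^3$ and $g_{j-1}-g_j=u_j^1$ for $1\le j<\ell$. Hence, for $0\le j<\ell$,
\[
|g_j|\le\tfrac12\sqrt\ell\,|u_1^3|+|u_1^1|+\dots+|u_{\ell-1}^1|\le\sqrt{2\ell}\,\nu_0 .
\]
The same holds in every block, so $\sum_jg_j^2\le2\ell^2\nu^2$.

It remains to bound the components outside $\cB_0$. Those of kind 2 satisfy $|u_j^2|\le|g_{j-1}+g_j|$, so their squares sum to at most $8\ell^2\nu^2$. For $j=i\ell$ we have $u_j^3=\sqrt\ell\,(g_{j-1}-g_j-\gamma u_j^1)$, whose square is at most $3\ell(2\ell\nu_{i-1}^2+2\ell\nu_i^2+\nu_i^2)$. These squares sum to at most $15\ell^2\nu^2$. Thus $\|u\|\le5\ell\|u_{\cB_0}\|$.

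Since $|\cB_0|=N+Q$ is the number of rows of $A_0$, it follows that $\cB_0$ is a basis. The map $u_{\cB_0}\mapsto u$ is the transpose of its tableau. Lemma \ref{crit} now gives (1).

(2) Put $f_j=\lambda^{\lfloor j/\ell\rfloor}$ for all integers $j$. With sums over $0\le j<N$, define
\begin{align*}
p&=\sum_j(f_{j-2}+f_{j-1})\alpha_j+\sqrt\ell\sum_{j\equiv1}(f_{j-2}-f_{j-1})e_j^3,\\
q&=\sum_j(f_{j-1}+f_j)\beta_j+\sqrt\ell\sum_{j\equiv0}(f_{j-1}-f_j)e_j^3 .
\end{align*}
Since $f_{j-1}=f_j$ unless $j\equiv0$, we have $\beta_j^Tp=f_{j-2}-f_{j-1}$ and $\alpha_j^Tq=f_{j-1}-f_j$ at every site. For $0\le j\le N-2$ it follows that $h_j^Tp=-f_{j-1}+f_{j-1}=0$ and $\bar h_j^Tq=-f_j+f_j=0$.

At a site $j\equiv0$ the vector $p$ is a multiple of $\alpha_j$, and at a site $j\equiv1$ the vector $q$ is a multiple of $\beta_j$. So $p$ is orthogonal to all of \eqref{rows} except $h_{N-1}$, and $q$ is orthogonal to all of \eqref{kernel} except $\bar h_{N-1}$. This proves the first assertion.

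On the coordinates of kind 3 at the sites $i\ell$ and $i\ell+1$, the pair $(p,q)$ equals
\[
\frac{2\lambda^{i-1}}{\sqrt\ell}\,(1,\ 1/\vartheta)\qquad\text{and}\qquad\frac{2\lambda^{i-1}}{\sqrt\ell}\,(1/\vartheta,\ \lambda),
\]
respectively, and $1\le\lambda\vartheta\le\vartheta$. The other assertions are immediate from the definitions.
\end{proof}

We turn to the second stage. To a coordinate $\iota$ of kind 1, 2 or 3 assign, respectively,
\[
\pi_\iota=(2p_\iota,\ p_\iota),\qquad\pi_\iota=(-q_\iota,\ -2q_\iota),\qquad\pi_\iota=(p_\iota,\ -q_\iota).
\]
Let $\varrho=\min_\iota\|\pi_\iota\|_\infty$ and $K_\iota=\lceil\|\pi_\iota\|_\infty^2/\varrho^2\rceil$. Replace $\iota$ by a \emph{group} of $K_\iota$ pairs of coordinates at the same site, so that $n=2\sum_\iota K_\iota$. Define $v^*\in\R^n$ to be $\pi_\iota/\sqrt{K_\iota}$ on each pair of this group.

Let $X$ be the permutation matrix that exchanges the two members of every pair. Let column $\iota$ of the matrix $E$ equal $(1,-1)/\sqrt{2K_\iota}$ on each pair of group $\iota$, and zero elsewhere. Let $Y$ act as $I$ on groups of kind 1, as $-I$ on groups of kind 2, and as $-(\Sigma_0)_{\iota\iota}X$ on a group $\iota$ of kind 3. Put
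\[
M=EM_0E^T+Y(I-EE^T),\qquad\Pi=\tfrac12(I+M).
\]
The columns of $E$ are orthonormal eigenvectors of $Y$, and $XE=-E$. Hence $M$ is symmetric and orthogonal, and $\Pi$ is an orthogonal projection with $\Pi X=X\Pi$ and $\Pi E=E\Pi_0$. It couples only equal or neighbouring sites. Finally, choose $A$ with $AA^T=I$ and $A^TA=\Pi$, and set
\begin{equation}\label{hard}
b=Av_+^*,\qquad c=(I-\Pi)v_-^* .
\end{equation}

\begin{lem}\label{lift}
The program \eqref{hard} satisfies Assumption \ref{ass}, with $x^*=v^*_+$, $s^*=v^*_-$, $\kappa\le144\ell^2$ and $\theta\le\sqrt2\,\vartheta$. For the output $v$ of any componentwise method with $t$ back-solves, $E^Tv$ vanishes at the sites $t+1,\dots,N-2-t$.
\end{lem}
\begin{proof}
The vectors $v_+^*$ and $v_-^*$ are feasible and complementary, hence optimal. In each pair of components of $v^*$, the larger modulus lies in $[\varrho/\sqrt2,\varrho]$, and it is at most $\vartheta$ times the smaller. So $v^*$ has no zero component and $\theta\le\sqrt2\,\vartheta$.

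Let $\Sigma=\operatorname{diag}(\operatorname{sign}v^*)$. By Lemma \ref{crit}, the first claim follows if $\|(\Sigma+M)u\|\ge\|u\|/(6\ell)$ for all $u$. Let $E'$ have one column for each group $\iota$ of kind 3, equal to $(1,1)/\sqrt{2K_\iota}$ on its pairs. The span ${\cal L}$ of the columns of $E$ and $E'$ is invariant under $\Sigma$ and $M$. We may thus treat ${\cal L}$ and ${\cal L}^\perp$ separately.

On ${\cal L}^\perp$ we have $\Sigma+M=\Sigma+Y$. The square of $\Sigma+Y$ is $4I$ on groups of kinds 1 and 2. It is $2I$ on groups of kind 3, where $\Sigma$ and $X$ anticommute.

On ${\cal L}$, suppose $(\Sigma+M)(Ea+E'a')=Er+E'r'$. For $\iota$ of kind 1 or 2 this reads $((\Sigma_0+M_0)a)_\iota=r_\iota$. For $\iota$ of kind 3 it reads
\[
a'_\iota+(M_0a)_\iota=r_\iota,\qquad a_\iota-(\Sigma_0)_{\iota\iota}a'_\iota=r'_\iota .
\]
Eliminating $a'_\iota=(\Sigma_0)_{\iota\iota}(a_\iota-r'_\iota)$ gives $(\Sigma_0+M_0)a=r+\Sigma_0r'$, where $r'$ is padded with zeros. By Lemma \ref{base} (1),
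\[
\|(a,a')\|\le\sqrt2\,\|a\|+\|r'\|\le(5\ell+1)\|(r,r')\|,
\]
as required.

For the second claim, call $u$ \emph{symmetric} at a site if $u-Xu$ vanishes there. By the choice of $\pi_\iota$, we have $x^*-Xx^*=\sqrt2\,Ep$ and $s^*-Xs^*=-\sqrt2\,Eq$. Since $d=\Pi x^*$,
\[
d-Xd=\sqrt2\,E\Pi_0p,\qquad c-Xc=-\sqrt2\,E(I-\Pi_0)q .
\]
By Lemma \ref{base} (2), $d$ and $c$ are symmetric at the sites $1,\dots,N-2$. Componentwise functions preserve symmetry at a site. Moreover $\Pi u-X\Pi u=\Pi(u-Xu)$, so $\Pi u$ is symmetric at $j$ whenever $u$ is symmetric at $j-1$, $j$ and $j+1$. By induction, $v$ is symmetric at the sites $t+1,\dots,N-2-t$, and so $E^Tv$ vanishes there.
\end{proof}

\begin{thm}\label{lower}
Let $\bar\kappa\ge576$, $\bar\theta\ge3$ and $\eps\le1/16$. There is a linear program satisfying Assumption \ref{ass}, with $AA^T=I$, $\kappa\le\bar\kappa$, $\theta\le\bar\theta$ and $n=O(\bar\kappa^{3/2}\bar\theta\eps^{-5})$, on which every componentwise method needs at least
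\[
\frac{1}{12000}\,\bar\kappa\,\bar\theta\,\ln\frac1\eps
\]
back-solves to return an $\eps$-solution. With Theorem \ref{global}, the worst-case complexity of such methods on programs with $\kappa\le\bar\kappa$ and $\theta\le\bar\theta$ is therefore $\Theta(\bar\kappa\bar\theta\ln(1/\eps))$.
\end{thm}
\begin{proof}
Use the program \eqref{hard} with
\[
\ell=\Big\lfloor\frac{\sqrt{\bar\kappa}}{12}\Big\rfloor,\qquad\vartheta=\Big\lfloor\frac{\bar\theta}{\sqrt2}\Big\rfloor,\qquad i_0=\Big\lfloor\frac{\ell\vartheta}4\ln\frac1{4\eps}\Big\rfloor,\qquad Q=2i_0+\ell\vartheta .
\]
Since $e^{-4/(\ell\vartheta)}\le\lambda\le e^{-2/(\ell\vartheta)}$, we have $\lambda^{i_0}\ge4\eps$ and $\lambda^{2\ell\vartheta}\le e^{-4}$.

Let $v$ be the output after $t<i_0\ell$ back-solves. By Lemma \ref{lift}, $E^Tv$ vanishes on the blocks $i_0,\dots,Q-i_0-1$. On the other hand, $E^Tv^*=(p+q)/\sqrt2$ and $\|v^*\|^2=\sum_\iota\|\pi_\iota\|^2\le5\|p+q\|^2$. By Lemma \ref{base} (2), these $\ell\vartheta$ blocks carry at least the fraction $\lambda^{2i_0}(1-\lambda^{2\ell\vartheta})$ of $\|p+q\|^2$. Hence
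\[
\|v-v^*\|^2\ge\|E^T(v-v^*)\|^2\ge\frac{1-e^{-4}}{10}\,\lambda^{2i_0}\|v^*\|^2>\eps^2\|v^*\|^2 .
\]
So at least $i_0\ell$ back-solves are needed. The stated constant follows from $i_0\ge\frac{\ell\vartheta}{16}\ln\frac1\eps$, $\ell\ge\sqrt{\bar\kappa}/18$ and $\vartheta\ge\sqrt2\,\bar\theta/3$.

Finally, $\lambda^Q/\sqrt\ell\le\|\pi_\iota\|_\infty\le8$ and $\lambda^Q\ge16e^{-4}\eps^2$. Thus $K_\iota=O(\ell\eps^{-4})$ and $n=O(\ell^3\vartheta\eps^{-4}\ln(1/\eps))$.
\end{proof}

Two special cases are worth noting. With $\eps=1/(\bar\kappa\bar\theta)$, the theorem shows that the term $\kappa\theta\ln n$ in Theorem \ref{upper} is attained. With $\eps=1/16$, it shows that no componentwise method finds an $\eps$-solution within a function of $\kappa_A$ times a power of $\ln(n\kappa\theta/\eps)$ back-solves.

\section{Degenerate linear programs}

A single tiny component of $v^*$ makes $\theta$ large, and a zero component violates Assumption \ref{ass}. By Lemma \ref{growth}, a few such defects affect only a subspace of low dimension, which is however unknown. The next algorithm maintains a subspace $\cV$ on which it solves the fixed-point equation accurately. On $\cV^\perp$ it inflates the iterate slightly, which makes slow directions grow until they can be added to $\cV$.

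We now clip before the step and write $G(z)=T(C(z))$. Let $P_\cV$ be the orthogonal projection onto $\cV$, and put $R=\sqrt n\,U$.

\begin{alg}\label{alg2}(A clipped primal-dual method with subspace corrections)
\begin{description}
\item[Step 0.] Choose $U>0$ and $\eta\in(0,\frac1{16}]$. Set $\cV=\{0\}$, $\tau=\eps^2R/20$ and $\bar t=\lceil\ln(4/\eps^2)/\ln(1+\eta)\rceil$.
\item[Step 1.] Set $u_0=0$. For $t=0,\dots,\bar t-1$, carry out Steps 1.1 and 1.2.
\item[\quad Step 1.1.] Find $z_t\in u_t+\cV$ with $\|P_\cV(z_t-G(z_t))\|\le\tau$.
\item[\quad Step 1.2.] If $\|F(C(z_t))\|\le\eps R$, return $C(z_t)$. Otherwise set $u_{t+1}=(1+\eta)(I-P_\cV)G(z_t)$.
\item[Step 2.] Draw $t\in\{0,\dots,\bar t-1\}$ with probability proportional to $(1+\eta)^{-t}\|u_t\|^2$. Enlarge $\cV$ by the direction $p=z_t/\|u_t\|$, and go to Step 1.
\end{description}
\end{alg}

We call one pass through Steps 1 and 2 a \emph{sweep}. For the rest of this section, $U$ is admissible and $k$ is any index with $\xi_k>0$. Then $\|v^*\|\le R/2$, so $\|G(z)-v^*\|\le3R/2$ and $\|G(z)\|\le2R$ for all $z$.

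\begin{lem}\label{small}
Let the $r$ columns of $Z$ be an orthonormal basis of $\cV$. If $Z$, $\Pi Z$ and $F(0)$ are stored, Step 1.1 takes $O(nr^3\ln(1/\eps))$ operations and no back-solve.
\end{lem}
\begin{proof}
For $r=0$ take $z_t=u_t$. Otherwise we use the ellipsoid method for fixed points \cite{STW}. Since $T(v)=v_+-\Pi|v|-F(0)$, the map $\varphi(a)=Z^TG(u_t+Za)$ can be evaluated in $O(nr)$ operations. It is nonexpansive, with values in the ball of radius $2R$. By Brouwer's theorem it has a fixed point $a^*$ in that ball.

Let $g=a-\varphi(a)$. If $\|g\|\le\tau$, take $z_t=u_t+Za$. Otherwise nonexpansiveness gives $g^T(a-a^*)\ge\|g\|^2/2$, so the half-space $\{a':g^T(a'-a)\le0\}$ contains the ball of radius $\tau/2$ about $a^*$. Start from the ball of radius $3R$ and use these cuts. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2r+2)}$, so there are $O(r^2\ln(R/\tau))$ cuts.
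\end{proof}

Let $\cE'$ be the span of $v^*$ and the subspace $\cE$ of Lemma \ref{growth}. The next lemma shows that each new direction is far from $\cV$ but, on average, close to $\cE'$.

\begin{lem}\label{sweep}
If a sweep reaches Step 2, then $p$ is well defined and $\dist(p,\cV)=1$. Conditionally on the earlier sweeps,
\[
\mathbb E\,\dist(p,\cE')^2\le32\eta\kappa_k\theta_k,\qquad\mathbb E\,\|p\|^2\le120/\eps^2 .
\]
\end{lem}
\begin{proof}
Scale $b$, $c$ and $U$ so that $R=1$. Put $D_t=\|z_t-v^*\|^2-\|G(z_t)-v^*\|^2$. The map $C$ projects onto a convex set containing $v^*$, so \eqref{fejer} gives $D_t\ge\|z_t-C(z_t)\|^2+D(C(z_t))$. The failed test in Step 1.2, the Cauchy--Schwarz inequality and Lemma \ref{growth} now yield
\begin{equation}\label{three}
D_t>\eps^2,\qquad\|z_t-G(z_t)\|^2\le2D_t,\qquad\dist(z_t,\cE')^2\le(1+3\kappa_k\theta_k)D_t\le4\kappa_k\theta_kD_t .
\end{equation}

Let $\psi(u)=2u^Tv^*-\|u\|^2$, so that $\psi\le\|v^*\|^2\le1$. Put $\bar u_t=(I-P_\cV)G(z_t)$, and note that $u_t=(I-P_\cV)z_t$. Splitting $D_t$ along $\cV^\perp$ and $\cV$ gives
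\[
D_t=\psi(\bar u_t)-\psi(u_t)+\|P_\cV(z_t-v^*)\|^2-\|P_\cV(G(z_t)-v^*)\|^2 .
\]
By Step 1.1, the last difference is at most $\tau(3+\tau)\le\eps^2/4\le D_t/4$. Next, $\psi(u_{t+1})=(1+\eta)(\psi(\bar u_t)-\eta\|\bar u_t\|^2)$, and $\|\bar u_t\|^2\le2\|u_t\|^2+4D_t$ by \eqref{three}. As $\eta\le1/16$,
\[
(1+\eta)^{-1}\psi(u_{t+1})\ge\psi(u_t)+\tfrac12D_t-2\eta\|u_t\|^2 .
\]
Multiply by $(1+\eta)^{-t}$ and sum over $0\le t<\bar t$. Since $\psi(u_0)=0$ and $(1+\eta)^{-\bar t}\le\eps^2/4\le D_0/4$, we obtain
\begin{equation}\label{sum}
\sum_t(1+\eta)^{-t}D_t\le8\eta W,\qquad\text{where }W=\sum_t(1+\eta)^{-t}\|u_t\|^2 .
\end{equation}
In particular $W\ge\eps^2/(8\eta)>0$, so Step 2 is well defined. Also $\dist(z_t,\cV)=\|u_t\|$, so $\dist(p,\cV)=1$.

The first expectation is at most $W^{-1}\sum_t(1+\eta)^{-t}\dist(z_t,\cE')^2$, and its bound follows from \eqref{three} and \eqref{sum}. For the second, $\|u_t\|\le17/8$ and $\|P_\cV z_t\|\le3$, so $\|z_t\|^2\le14$. Hence $\mathbb E\|p\|^2\le14(1+\eta)/(\eta W)\le120/\eps^2$.
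\end{proof}

\begin{thm}\label{degenerate}
Suppose that \eqref{dual} and \eqref{primal} are feasible, that $\xi_k>0$, that $U$ is admissible, and that $\eta\le1/(1024\kappa_k\theta_k)$. Algorithm \ref{alg2} returns a point with $\|F(v)\|\le\eps R$ after $O((k+1)\ln(1/\eps))$ sweeps in expectation. If $\eta$ is within a constant factor of its upper limit, the expected number of back-solves is
\[
O\big((k+1)\,\kappa_k\theta_k\ln^2(1/\eps)\big).
\]
\end{thm}
\begin{proof}
Put $k'=3k+1\ge\dim\cE'$, $\Lambda=\lceil4\log_2(1/\eps)\rceil+20$ and $q=k'\Lambda$. Condition on any history, and let $p_1,\dots,p_q$ be the directions from the next $q$ sweeps. Set $p_i=0$ once the algorithm has returned. By Lemma \ref{sweep} and Markov's inequality, with probability at least $1/2$ we have both
\[
\sum_i\dist(p_i,\cE')^2\le q/8\qquad\text{and}\qquad\sum_i\|p_i\|^2\le480q/\eps^2 .
\]

Suppose that these inequalities hold and that the algorithm has not returned. Let $P=(p_1,\dots,p_q)$. Each column has distance at least $1$ from the span of the earlier ones, so $\det(P^TP)\ge1$. The $k'$ largest eigenvalues of $P^TP$ sum to at most $480q/\eps^2$. By the Eckart--Young theorem, the other $q-k'\ge q/2$ eigenvalues sum to at most $q/8$. The arithmetic-geometric mean inequality and $\Lambda\le2^{\Lambda/2}$ give
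\[
\det(P^TP)\le\Big(\frac{480\Lambda}{\eps^2}\Big)^{k'}4^{-q/2}=\Big(\frac{480\Lambda}{\eps^22^\Lambda}\Big)^{k'}<1,
\]
a contradiction.

So any $q$ consecutive sweeps end the run with conditional probability at least $1/2$, and the expected number of sweeps is at most $2q$. By Lemma \ref{small}, a sweep uses at most $\bar t+1=O(\eta^{-1}\ln(1/\eps))$ back-solves, one of which updates $\Pi Z$.
\end{proof}

The normalization by $R$ hides no dependence on $n$. Indeed $\|v^*\|\ge\sqrt{n-k}\,\xi_k$ and $n\le(k+1)(n-k)$, so $R\le4\theta_k\sqrt{k+1}\,\|v^*\|$. The dimension of $\cV$ is at most the number of sweeps, which has a geometric tail. The expected work in Step 1.1 is therefore at most the above bound on back-solves times $O(n(k+1)^3\ln^4(1/\eps))$. The algorithm is not told $k$ or the location of the outliers. The $k$ smallest components of $|v^*|$ may be zero, and the $k$ largest singular values of $H$ may be arbitrarily large.

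\section{Conclusion}

For nondegenerate linear programs, the worst-case number of back-solves needed by componentwise methods is $\Theta(\kappa\theta\ln(1/\eps))$. A clipped Douglas--Rachford iteration attains this bound with one factorization and no step sizes. The dimension-free behaviour sought in \cite{LDH} is thus achievable, with a single logarithm. Its constant is governed by the optimal basis and the optimal solution, and cannot be expressed through $\kappa_A$ alone.

The lower bound is limited to the class in Definition \ref{class}. For degenerate programs, our bound is useful when the number $k$ of outliers is small, and we do not know whether its extra factor $(k+1)\ln(1/\eps)$ is optimal.

\end{document}
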